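\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Vanilla SGD with Momentum under Heavy-Tailed Noise:\\
A Short Convergence Proof by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yamada, Sato, and Iiduka recently showed that stochastic gradient descent (SGD) with momentum converges on nonconvex H\"older-smooth objectives under heavy-tailed noise, with no clipping or normalization. Their proof combines a moment recursion for the momentum with a tuned Lyapunov function. We give a short proof that uses neither. Measured at a uniformly random iteration, the momentum is no larger than the stochastic gradient, by the triangle inequality. This reduces the theorem to an inequality between two numbers, and a second use of the triangle inequality gives the rate. One elementary moment bound, proved here, then gives the explicit form of the theorem, on a larger range of learning rates and with constants no worse than those the original argument yields. The same method proves the companion theorem for convex objectives.
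\end{abstract}

\section{Introduction}
We study the problem
\begin{align*}
\min_{\bm{x}\in\R^d} f(\bm{x}),
\end{align*}
where $f$ is differentiable, bounded below, and accessible through stochastic gradients. Finite sums $f=\frac1n\sum_{i=1}^n f_i$ are the main example, and SGD with momentum \citep{Polyak1964} is a standard solver. Its classical analysis needs noise of finite variance. Measurements in deep learning \citep{Simsekli2019} motivate the weaker hypothesis of a finite $p$-th moment for some $p\in(1,2]$.

Under this hypothesis, most guarantees concern methods that clip \citep{Zhang2020} or normalize \citep{Hubler2025,LiuZhou2025} the gradient. \citet{Fatkhullin2025} analyzed unmodified SGD on H\"older-smooth objectives, a class studied earlier by \citet{Lei2020}. \citet{Hudiani2025} gave almost sure rates for the momentum method with H\"older gradients and decaying learning rates, using a Lyapunov function. \citet{Liu2026} treated SGD and its momentum variant under heavy-tailed noise, with quadratic smoothness and with the $p/2$-th moment of the average squared gradient norm as the basic criterion.

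The subject of this paper is the main theorem of \citet[Theorem 3.6]{Yamada2026}. If $\nabla f$ is $\nu$-H\"older and $\nu+1\le p$, then SGD with momentum and a small constant learning rate $\eta$ satisfies
\begin{align}\label{eq:rate}
\min_{1\le t\le T}\E\|\nabla f(\bm{x}_t)\|^2=\mathcal{O}\Big(\frac{1}{\eta T}+\eta^\nu\Big).
\end{align}
Their proof, which extends the Lyapunov method of \citet{LiuGaoYin2020}, is the only one we know of. Table~\ref{tab:1} compares it with ours.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs. Lemma numbers in the middle column refer to \citet{Yamada2026}. Both proofs use the descent inequality and the auxiliary sequence $\bm{z}_t$.}
\label{tab:1}
\small
\begin{tabular}{p{3.7cm}p{6.7cm}p{4.2cm}}
\toprule
\textbf{Step} & \textbf{\citet{Yamada2026}} & \textbf{This paper}\\
\midrule
Quantity telescoped & $f(\bm{z}_t)+\lambda\|\bm{m}_{t-1}\|^{\nu+1}$, with $\lambda$ tuned & $f(\bm{z}_t)$\\
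\midrule
Momentum & Moment recursion with cancellation of the noise (Lemma B.2) & Triangle inequality\\
\midrule
Noise, for the rate & Expansion of $\|\cdot\|^{\nu+1}$ (Lemma 2.2), the quoted von Bahr--Esseen inequality (Lemma A.1), and Lemmas 2.3 and 3.1 & Triangle inequality\\
\midrule
Noise, for the constants & The same four lemmas & Lemma~\ref{lem:noise}, proved here\\
\bottomrule
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{enumerate}
\item We give a short, self-contained proof of \eqref{eq:rate} with explicit constants (Theorem~\ref{thm:main}). The whole proof consists of Appendices~\ref{app:A}, \ref{app:key}, and \ref{app:main}. The constants printed in the original statement contain two slips, one of which makes it false. We prove the repaired statement in a slightly stronger form (Section~\ref{sec:nonconvex}).
\item With a few more lines, we make the noise term independent of the momentum parameter and, for $\nu<1$, remove the restriction on the learning rate (Theorem~\ref{thm:refined}).
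\item We obtain the convex theorem of \citet[Theorem 3.4]{Yamada2026}, with its printed constants, from the same bound on the momentum (Theorem~\ref{thm:convex}).
\end{enumerate}

\section{Preliminaries}\label{sec:pre}
\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $f^\star:=\inf f>-\infty$, and $\Delta:=f(\bm{x}_1)-f^\star$. For a random vector $\bm{X}$ and $r>0$, put $\|\bm{X}\|_r:=(\E\|\bm{X}\|^r)^{1/r}$. This quantity is nondecreasing in $r$ and is a norm for $r\ge1$. The stochastic gradient at $\bm{x}$ is $\bm{g}(\bm{x},\xi)$. The samples $\xi_{t,i}$ are independent copies of $\xi$, and $\E_t$ is the expectation conditional on the samples drawn before step $t$.

\begin{algorithm}[H]
\caption{Vanilla SGD with Momentum}\label{alg:1}
\begin{algorithmic}
\REQUIRE $\bm{x}_1\in\R^d$, $\eta>0$, $\beta\in[0,1)$, batch size $b\ge1$, $T\ge1$, $\bm{m}_0:=\bm{0}$
\FOR{$t=1$ to $T$}
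\STATE $\bm{g}_t:=\frac1b\sum_{i=1}^b\bm{g}(\bm{x}_t,\xi_{t,i})$
\STATE $\bm{m}_t:=\beta\bm{m}_{t-1}+(1-\beta)\bm{g}_t$
\STATE $\bm{x}_{t+1}:=\bm{x}_t-\eta\bm{m}_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The hypotheses are those of \citet{Yamada2026}.
\begin{assum}\label{assum:1}
For some $\nu\in(0,1]$ and $L>0$, we have $\|\nabla f(\bm{x})-\nabla f(\bm{y})\|\le L\|\bm{x}-\bm{y}\|^\nu$ for all $\bm{x},\bm{y}\in\R^d$.
\end{assum}
\begin{assum}\label{assum:2}
For some $p\in[\nu+1,2]$ and $\sigma\ge0$, and for every $\bm{x}\in\R^d$,
\begin{align*}
\textup{(i)}\ \ \E\,\bm{g}(\bm{x},\xi)=\nabla f(\bm{x}),\qquad
\textup{(ii)}\ \ \E\|\bm{g}(\bm{x},\xi)-\nabla f(\bm{x})\|^p\le\sigma^p .
\end{align*}
\end{assum}
We abbreviate $q:=\nu+1$, so that $2\nu\le q\le p\le2$.

\subsection{Tools for heavy-tailed analysis}
Integrating Assumption~\ref{assum:1} along a segment gives the usual descent inequality
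\begin{align}\label{eq:descent}
f(\bm{x}+\bm{v})-f(\bm{x})-\langle\nabla f(\bm{x}),\bm{v}\rangle
=\int_0^1\langle\nabla f(\bm{x}+r\bm{v})-\nabla f(\bm{x}),\bm{v}\rangle\,dr
\le\frac Lq\|\bm{v}\|^q .
\end{align}
The rate \eqref{eq:rate} needs no other tool. For the explicit constants and the dependence on the batch size, define
\begin{align*}
\ell(r):=(1-r)^p-r^p+pr^{p-1},\qquad
C_p:=\max_{0\le r\le1}\ell(r),\qquad
s:=\Big(\frac{C_p\sigma^p}{b^{p-1}}\Big)^{1/p}.
\end{align*}
This $C_p$ is the constant of \citet[Theorem 3.1]{Pinelis2022}, which is the one used by \citet{Yamada2026}.

\begin{lem}\label{lem:noise}
Let Assumption~\ref{assum:2} hold. If $\theta\ge0$ and $\bm{u}$ is determined by the samples drawn before step $t$, then
\begin{align*}
\E_t\big\|\bm{u}+\theta(\bm{g}_t-\nabla f(\bm{x}_t))\big\|^q\le\|\bm{u}\|^q+\theta^qs^q .
\end{align*}
\end{lem}
Lemma~\ref{lem:noise} is a form of the inequality of \citet{Bahr1965}, with the sharp constant of \citet{Pinelis2015,Pinelis2022}. Its content is not new. Appendix~\ref{app:A} proves it from scratch by computing one derivative.

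\section{Main Results}\label{sec:main}
\subsection{Momentum at a random iteration}
Put
\begin{align*}
h:=\frac{\eta\beta}{1-\beta},\qquad a:=L\eta^\nu,\qquad c:=Lh^\nu,\qquad \bm{z}_t:=\bm{x}_t-h\bm{m}_{t-1}.
\end{align*}
Then $\bm{z}_1=\bm{x}_1$ and
\begin{align}\label{eq:z}
\bm{z}_{t+1}=\bm{x}_t-\frac{\eta}{1-\beta}\bm{m}_t=\bm{z}_t-\eta\bm{g}_t .
\end{align}
Thus $\bm{z}_t$ performs plain SGD, except that its gradients are sampled at distance $h\|\bm{m}_{t-1}\|$ from the current point. It suffices to control this distance on average over time. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the samples, and define the numbers
\begin{align*}
G:=\|\nabla f(\bm{x}_\tau)\|_2,\qquad W:=\|\bm{g}_\tau\|_q,\qquad M:=\|\bm{m}_{\tau-1}\|_q .
\end{align*}
Our goal is to bound $G^2=\frac1T\sum_{t=1}^T\E\|\nabla f(\bm{x}_t)\|^2$.

\begin{lem}\label{lem:key}
Let Assumptions~\ref{assum:1} and \ref{assum:2} hold. For every $\eta>0$ and $\beta\in[0,1)$, the numbers $G,W,M$ are finite and satisfy
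\begin{align}\label{eq:key}
M\le W,\qquad G^2\le\frac{\Delta}{\eta T}+\frac aqW^q+cGM^\nu .
\end{align}
\end{lem}
Appendix~\ref{app:key} contains the proof. It remains only to compare $W$ with $G$. The triangle inequality gives $W\le G+\sigma$, which is enough for the rate. Lemma~\ref{lem:noise} with $\bm{u}=\nabla f(\bm{x}_t)$ and $\theta=1$, together with $q\le2$, gives
\begin{align}\label{eq:W}
W^q\le G^q+s^q,
\end{align}
which yields the constants below.

\subsection{Nonconvex Case}\label{sec:nonconvex}
\begin{thm}[\textbf{Convergence for Nonconvex Functions}]\label{thm:main}
Let Assumptions~\ref{assum:1} and \ref{assum:2} hold, and let $a+\nu c^2\le\frac12$. Then Algorithm~\ref{alg:1} satisfies
\begin{align}\label{eq:main}
\min_{1\le t\le T}\E\|\nabla f(\bm{x}_t)\|^2\le G^2
\le\frac{4\Delta}{\eta T}+\frac{4LK_0}{\nu+1}\eta^\nu
+\frac{2L^2(1-\nu+2\nu K_0)}{\nu+1}\Big(\frac{\beta}{1-\beta}\Big)^{2\nu}\eta^{2\nu},
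\end{align}
where $K_0:=s^{\nu+1}+\frac{1-\nu}{2}$. In particular, for $\nu+1=p$ the bound is $\mathcal{O}\big(\frac1{\eta T}+\eta^{p-1}\big)$.
\end{thm}
Appendix~\ref{app:main} contains the proof. For $\nu+1=p$, the choices $\eta\propto T^{-1/p}$ and $\eta\propto T^{-1/2}$ bound $\min_t\E\|\nabla f(\bm{x}_t)\|$ by $\mathcal{O}(T^{-\frac{p-1}{2p}})$ and $\mathcal{O}(T^{-\frac{p-1}{4}})$, respectively.

\paragraph{Comparison with \citet{Yamada2026}}
Their Theorem 3.6 assumes
\begin{align*}
\eta\le\min\Big\{\Big(\frac1{4L}\Big)^{\frac1\nu},\ \frac{1-\beta}{\beta}\Big(\frac1{4\nu L^2}\Big)^{\frac1{2\nu}}\Big\}.
\end{align*}
This says that $a\le\frac14$ and $\nu c^2\le\frac14$, so it implies our condition. With $E_0:=2^{1-\nu}s^{\nu+1}+\frac{1-\nu}2$, their bound is printed as
\begin{align}\label{eq:printed}
\frac{4\Delta}{\eta T}+\frac{LE_0}{4(\nu+1)}\eta^\nu
+\frac{2L\{L(1-\nu)+2\nu E_0\}}{\nu+1}\Big(\frac{\beta}{1-\beta}\Big)^{2\nu}\eta^{2\nu}.
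\end{align}
Two slips in their Appendix B.7 affect this expression.
\begin{itemize}
\item When their last inequality is divided by $\eta/4$, the factor $4$ of the second term is placed in the denominator. It belongs in the numerator. Appendix~\ref{app:C} shows that \eqref{eq:printed} is false as it stands.
\item Their Lyapunov weight $\lambda$ is defined with the factor $4L$, whereas the gradient coefficient computed from it corresponds to the factor $L^2$. Using $L^2$ throughout turns $2\nu E_0$ into $2\nu LE_0$ in the third term.
\end{itemize}
After these repairs, their argument gives exactly \eqref{eq:main} with $E_0$ in place of $K_0$. Since $K_0\le E_0$, Theorem~\ref{thm:main} contains their result.

The next theorem is not needed for Theorem~\ref{thm:main}. It records what is gained by keeping the cancellation of noise inside the momentum.

\begin{thm}[\textbf{A Noise Term Independent of the Momentum}]\label{thm:refined}
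Let Assumptions~\ref{assum:1} and \ref{assum:2} hold.
\begin{enumerate}
\item[\textup{(i)}] If $a+\nu c^2\le\frac12$, then $G^2\le\frac{4\Delta}{\eta T}+4aK_0+2(1-\nu)c^2$.
\item[\textup{(ii)}] If $\nu<1$, then $G^2\le\frac{2\Delta}{\eta T}+2as^{\nu+1}+(2a+2c)^{\frac2{1-\nu}}$ for every $\eta>0$.
\end{enumerate}
\end{thm}
Appendix~\ref{app:refined} contains the proof. By (i), even the printed expression \eqref{eq:printed} is a valid bound for every $L$ once its second and third terms are multiplied by $32$ and $2$. Part (ii) applies whenever $p<2$, because $\nu\le p-1$.

\subsection{Convex Case}
\begin{thm}[\textbf{Convergence for Convex Functions}]\label{thm:convex}
Let Assumptions~\ref{assum:1} and \ref{assum:2} hold, and let $f$ be convex with a minimizer $\bm{x}^\star$. Suppose that $\|\bm{x}_t-\bm{x}^\star\|\le D_1$ and $\|\bm{z}_t-\bm{x}^\star\|\le D_2$ almost surely for all $t$. Then, for every $\eta>0$,
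\begin{align*}
\min_{1\le t\le T}\E[f(\bm{x}_t)-f^\star]
\le\frac{\|\bm{x}_1-\bm{x}^\star\|^2}{2\eta T}+hLD_1^\nu K_1^{1/q}+\frac{(2D_2)^{1-\nu}K_1}{2}\eta^\nu,
\end{align*}
where $K_1:=s^q+(LD_1^\nu)^q$.
\end{thm}
Appendix~\ref{app:convex} proves this and checks that each term is at most the corresponding term in Theorem 3.4 of \citet{Yamada2026}, which has the same hypotheses. We do not treat their strongly convex theorem. As they observe, strong convexity on $\R^d$ is compatible with Assumption~\ref{assum:1} only for $\nu=1$. This forces $p=2$, the finite-variance setting of \citet{LiuGaoYin2020}.

\paragraph{Analytical framework}
The sequence $\bm{z}_t$ is due to \citet{Ghadimi2015} and was used for stochastic methods by \citet{Yang2016}. Evaluation at a random iteration is standard \citep{GhadimiLan2013}. For Lipschitz gradients and finite variance, \citet{Yu2019} bound the momentum after summing over time, and \citet{Wang2026} also work without a Lyapunov function. These are the closest precedents for our argument. The descent step along $\bm{z}_t$ and the final linearization of fractional powers are shared with \citet{Yamada2026}, and Theorem~\ref{thm:refined} uses the recursion behind their Lemma B.2. What we add is that, under heavy tails, the one-line comparison $M\le W$ replaces both that recursion and the Lyapunov function in the main theorem, at no cost in the constants.

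\section{Conclusion}
The convergence of vanilla SGD with momentum under heavy-tailed noise follows from the descent inequality and the fact that averaging does not increase a norm. The condition $\nu+1\le p$ makes the relevant norm of the stochastic gradient finite. The inequality $2\nu\le\nu+1$ lets the same norm control the error caused by momentum. Finer moment estimates serve only to improve the constants and the dependence on the batch size.

\appendix

\section{Proof of the Lemma in Section~\ref{sec:pre}}\label{app:A}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We first show that, for all $\bm{y},\bm{v}\in\R^d$,
\begin{align}\label{eq:point}
\|\bm{y}+\bm{v}\|^p-\|\bm{y}\|^p-p\|\bm{y}\|^{p-2}\langle\bm{y},\bm{v}\rangle\le C_p\|\bm{v}\|^p,
\end{align}
where the linear term is read as $0$ if $\bm{y}=\bm{0}$. If either vector vanishes, this follows from $C_p\ge\ell(0)=1$. Otherwise, scale so that $\|\bm{v}\|=1$, and put $r:=\|\bm{y}\|$ and $w:=\|\bm{y}+\bm{v}\|$. The left side is
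\begin{align*}
R(w):=w^p-r^p-\tfrac p2r^{p-2}(w^2-r^2-1),\qquad\text{with}\quad R'(w)=pw(w^{p-2}-r^{p-2}).
\end{align*}
So $R$ is nondecreasing on $[0,r]$ and nonincreasing on $[r,\infty)$. If $r\ge\frac12$, then $R(w)\le R(r)=\frac p2r^{p-2}\le\ell(\frac12)$. If $r<\frac12$, then $w\ge1-r>r$, so $R(w)\le R(1-r)=\ell(r)$. This proves \eqref{eq:point}.

Starting from $\bm{u}$, add the $b$ vectors $\frac\theta b\big(\bm{g}(\bm{x}_t,\xi_{t,i})-\nabla f(\bm{x}_t)\big)$ one at a time, applying \eqref{eq:point} at each step. Each vector has mean zero given the earlier samples, so the linear terms vanish in expectation. Hence
\begin{align*}
\E_t\big\|\bm{u}+\theta(\bm{g}_t-\nabla f(\bm{x}_t))\big\|^p
\le\|\bm{u}\|^p+bC_p(\theta\sigma/b)^p=\|\bm{u}\|^p+\theta^ps^p .
\end{align*}
The lemma follows because $y\mapsto y^{q/p}$ is increasing, concave, and subadditive on $[0,\infty)$.
\end{proof}

\section{Proofs of the Lemma and Theorems in Section~\ref{sec:main}}
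\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
We have $\|\bm{g}_t-\nabla f(\bm{x}_t)\|_q\le\sigma$ by the triangle inequality and $q\le p$. Also, $\|\nabla f(\bm{x})\|\le\|\nabla f(\bm{0})\|+L\|\bm{x}\|^\nu$. By induction, $\bm{x}_t,\bm{z}_t,\bm{g}_t,\bm{m}_t$ have finite $q$-th moments. Hence $\nabla f(\bm{x}_t)$ and $\nabla f(\bm{z}_t)$ have finite moments of the conjugate order $q/\nu\ge2$, and all expectations below are finite.

Since $\bm{m}_0=\bm{0}$, we have $M\le\|\bm{m}_\tau\|_q$. The triangle inequality then gives
\begin{align*}
M\le\|\beta\bm{m}_{\tau-1}+(1-\beta)\bm{g}_\tau\|_q\le\beta M+(1-\beta)W,\qquad\text{so}\quad M\le W .
\end{align*}

Next, apply \eqref{eq:descent} to the steps \eqref{eq:z} and sum over $t$:
\begin{align*}
\eta\sum_{t=1}^T\langle\nabla f(\bm{z}_t),\bm{g}_t\rangle\le\Delta+\frac{L\eta^q}{q}\sum_{t=1}^T\|\bm{g}_t\|^q .
\end{align*}
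The point $\bm{z}_t$ is determined before step $t$, and $\E_t\bm{g}_t=\nabla f(\bm{x}_t)$. Taking expectations and dividing by $\eta T$ gives
\begin{align*}
\E\langle\nabla f(\bm{z}_\tau),\nabla f(\bm{x}_\tau)\rangle\le\frac{\Delta}{\eta T}+\frac aqW^q .
\end{align*}
By Assumption~\ref{assum:1}, $\|\nabla f(\bm{x}_\tau)-\nabla f(\bm{z}_\tau)\|\le c\|\bm{m}_{\tau-1}\|^\nu$. The Cauchy--Schwarz inequality and $2\nu\le q$ therefore give
\begin{align*}
\E\langle\nabla f(\bm{x}_\tau)-\nabla f(\bm{z}_\tau),\nabla f(\bm{x}_\tau)\rangle
\le cG\|\bm{m}_{\tau-1}\|_{2\nu}^\nu\le cGM^\nu .
\end{align*}
Adding the last two displays proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Insert $cGM^\nu\le\frac12G^2+\frac12c^2W^{2\nu}$ into \eqref{eq:key}. Then use the tangent bound $y^\gamma\le\gamma y+1-\gamma$, valid for $y\ge0$ and $0<\gamma\le1$, with $y=W^q$ and $\gamma=2\nu/q$:
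\begin{align}\label{eq:scalar}
G^2\le\frac{2\Delta}{\eta T}+\frac{2a}qW^q+c^2W^{2\nu}
\le\frac{2\Delta}{\eta T}+\frac{(1-\nu)c^2}{q}+(a+\nu c^2)\,\frac2qW^q .
\end{align}
By \eqref{eq:W} and the tangent bound with $y=G^2$ and $\gamma=q/2$, we have $\frac2qW^q\le G^2+\frac2qK_0$. Since $a+\nu c^2\le\frac12$ and $G$ is finite, the term in $G^2$ can be moved to the left:
\begin{align*}
G^2\le\frac{4\Delta}{\eta T}+\frac{2(1-\nu)c^2}{q}+\frac{4(a+\nu c^2)K_0}{q}.
\end{align*}
This is \eqref{eq:main}.
\end{proof}

\paragraph{The rate without Lemma~\ref{lem:noise}}
From $W\le G+\sigma$ we get $\frac2qW^q\le W^2+\frac{1-\nu}q\le\frac32G^2+3\sigma^2+\frac{1-\nu}q$. Under the same condition on $\eta$, inequality \eqref{eq:scalar} then gives
\begin{align*}
G^2\le\frac{8\Delta}{\eta T}+4(1+3\sigma^2)(a+c^2),
\end{align*}
which already implies \eqref{eq:rate}.

\subsection{Proof of Theorem~\ref{thm:refined}}\label{app:refined}
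\begin{proof}
Apply Lemma~\ref{lem:noise} with $\bm{u}=\beta\bm{m}_{t-1}+(1-\beta)\nabla f(\bm{x}_t)$ and $\theta=1-\beta$. By the convexity of $\|\cdot\|^q$,
\begin{align*}
M^q\le\E\|\bm{m}_\tau\|^q\le\beta M^q+(1-\beta)G^q+(1-\beta)^qs^q,
\end{align*}
so $M^q\le G^q+(1-\beta)^\nu s^q$. Young's inequality and $c(1-\beta)^\nu\le a$ give
\begin{align*}
cGM^\nu\le\frac cq(G^q+\nu M^q)\le cG^q+\frac{\nu a}{q}s^q .
\end{align*}
With \eqref{eq:key} and \eqref{eq:W}, this yields
\begin{align}\label{eq:hom}
G^2\le\frac{\Delta}{\eta T}+as^q+\Big(c+\frac aq\Big)G^q .
\end{align}
For (i), use
\begin{align*}
cG^q\le\frac{G^2+c^2G^{2\nu}}2\le\frac{(1+\nu c^2)G^2+(1-\nu)c^2}{2},\qquad
\frac aqG^q\le\frac{aG^2+a(1-\nu)}{2}.
\end{align*}
The total coefficient of $G^2$ on the right of \eqref{eq:hom} is then at most $\frac34$, and (i) follows. For (ii), if $(c+a/q)G^q\le\frac12G^2$, then \eqref{eq:hom} gives $G^2\le\frac{2\Delta}{\eta T}+2as^q$. Otherwise, $G^{1-\nu}<2a+2c$.
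\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}
\begin{proof}
Since $\nabla f(\bm{x}^\star)=\bm{0}$, we have $\|\nabla f(\bm{x}_t)\|\le LD_1^\nu$. Thus $M^q\le W^q\le K_1$ by \eqref{eq:key} and \eqref{eq:W}. By \eqref{eq:z}, $\eta\|\bm{g}_t\|\le2D_2$, so expanding the square gives
\begin{align*}
\|\bm{z}_{t+1}-\bm{x}^\star\|^2\le\|\bm{z}_t-\bm{x}^\star\|^2-2\eta\langle\bm{g}_t,\bm{z}_t-\bm{x}^\star\rangle+(2D_2)^{1-\nu}\eta^q\|\bm{g}_t\|^q .
\end{align*}
Summing and taking expectations, we obtain
\begin{align*}
\E\langle\nabla f(\bm{x}_\tau),\bm{z}_\tau-\bm{x}^\star\rangle
\le\frac{\|\bm{x}_1-\bm{x}^\star\|^2}{2\eta T}+\frac{(2D_2)^{1-\nu}K_1}{2}\eta^\nu .
\end{align*}
By convexity, $f(\bm{x}_\tau)-f^\star\le\langle\nabla f(\bm{x}_\tau),\bm{z}_\tau-\bm{x}^\star\rangle+h\langle\nabla f(\bm{x}_\tau),\bm{m}_{\tau-1}\rangle$. The last term has expectation at most $hLD_1^\nu M\le hLD_1^\nu K_1^{1/q}$, which proves the theorem.
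\end{proof}
By $\|\bm{x}_1-\bm{x}^\star\|\le D_2$, $q\le2$, and Young's inequality, the three terms of Theorem~\ref{thm:convex} are at most
\begin{align*}
\frac{D_2^{1-\nu}\|\bm{x}_1-\bm{x}^\star\|^q}{q\eta T},\qquad
\frac hq\big(K_1+\nu L^{q/\nu}D_1^q\big),\qquad
\frac{(2D_2)^{1-\nu}K_1}{q}\eta^\nu .
\end{align*}
These are the three terms of \citet[Theorem 3.4]{Yamada2026}, with $K_1$ in place of their $E_5=2^{1-\nu}s^q+(LD_1^\nu)^q\ge K_1$.

\section{A Counterexample to the Printed Constant}\label{app:C}
Let $f(x,y):=\frac12x^2+1-\cos y$, which is nonconvex. Write it as the average of $f(x,y)+x$ and $f(x,y)-x$, and sample one of the two uniformly. The assumptions hold with $\nu=L=\sigma=1$ and $p=2$. Take $b=1$, $\beta=0$, and $\eta=\frac14$, so that $E_0=1$, and start at $(1/\sqrt7,0)$.

The second coordinate stays at $0$. The first obeys $x_{t+1}=\frac34x_t\pm\frac14$ with independent fair signs, so $\E x_{t+1}^2=\frac9{16}\E x_t^2+\frac1{16}$. Hence the expected squared gradient norm equals $\frac17$ at every step. The expression \eqref{eq:printed} equals $\frac8{7T}+\frac1{32}$, which is smaller than $\frac17$ for all $T\ge11$.

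\end{document}
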